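\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\vb}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Short Proof of the Optimality of Most Balancing Policies for Symmetric Parallel Queues With Independent Random Connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a slotted system in which $K$ identical servers are shared by $L$ parallel queues, with i.i.d.\ Bernoulli arrivals and, independently, i.i.d.\ Bernoulli queue-server connectivities. A theorem of Al-Zubaidy, Lambadaris and Viniotis states that Most Balancing (MB) policies stochastically minimize, at every time, every cost function that is monotone in the preferred order on queue lengths. We give a short, self-contained proof of this theorem for all $L$ and $K$. The proof is a backward induction with two ingredients: (a) a path-exchange lemma for server assignments, and (b) an elementary inequality for the maximum of several sums of random signs. It constructs no intermediate policies and no coupled queue length processes. In particular, it avoids a step of the original coupling that does not preserve the distribution of the connectivities.
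\end{abstract}

\section{Introduction, Model Description and Prior Research}\label{sec:intro}

A base station with several channels must decide, in each time slot, which user gets which channel. Because of fading, a channel can reach only some of the users. A channel is wasted when none of those users has a packet waiting, so it is natural to keep the backlog spread evenly among them. Al-Zubaidy, Lambadaris and Viniotis \cite{ALV} formalized this idea through the class of Most Balancing (MB) policies. Their main theorem says that such policies are optimal in a symmetric system. The purpose of this article is to prove that theorem more simply.

\subsection{Model Description}\label{sec:model}

There are $L$ queues with unlimited buffers and $K$ servers. Queue $i$ holds $X_i(n)$ packets when slot $n=1,2,\ldots$ begins. We write $G_{i,k}(n)=1$ if queue $i$ is connected to server $k$ in that slot, and $G_{i,k}(n)=0$ otherwise. Each server either idles or removes one packet from a queue connected to it. Several servers may work on the same queue. After service, $Z_i(n)$ packets join queue $i$.

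The $G_{i,k}(n)$ are Bernoulli variables with a common parameter $p$, and the $Z_i(n)$ are Bernoulli variables with a common parameter $\alpha$. All these variables and the initial vector of queue lengths are mutually independent. This is the symmetric model of \cite{ALV}.

\subsection{Previous Work and Our Contributions}

Tassiulas and Ephremides \cite{TE} proved that, in the symmetric single-server system, it is optimal to serve the longest connected queue. Ganti, Modiano and Tsitsiklis \cite{GMT} treated several servers, when a queue is connected to all servers or to none and may use at most one. Halabian et al.\ \cite{HLVL} kept the limit of one server per queue but allowed independent connectivities. These works use coupling arguments. Kittipiyakul and Javidi \cite{KJ} allowed several servers per queue, and used dynamic programming to prove that a maximum-throughput, load-balancing policy is optimal for two queues. We follow their general strategy of propagating a property of the value function.

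The closest work is \cite{ALV}, which contains the only earlier argument we know for the theorem with general $L$ and $K$.\footnote{All comparisons refer to the arXiv version of \cite{ALV}. The same authors later studied a variant with retransmissions \cite{ALV2}, whose text we have not consulted.} That argument uses twelve lemmas. It improves a given policy one interchange at a time through a doubly indexed family of policy classes, couples each policy with the next by a case analysis, and passes to a limiting policy.

The single-slot problem is a version of the semi-matching problem, which Harvey, Ladner, Lov\'asz and Tamir \cite{HLLT} solved by means of cost-reducing paths. Frank and Murota \cite{FM} showed, in the wider setting of M-convex sets, that lexicographic balance, least sum of squares and least sum of differences select the same vectors. Our Lemmas \ref{lem:descent} and \ref{lem:oneslot} adapt these known ideas; reallocation along paths also appears in \cite{ALV}. No result of the cited papers is assumed below.

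Our contributions are as follows:
\begin{enumerate}
\item We show that optimal service under random connectivity preserves the class of cost functions (Lemma \ref{lem:service}). This is the central step, and it reduces to a short inequality for random signs (Lemma \ref{lem:signs}).
\item We deduce the full optimality theorem of \cite{ALV}, for every MB policy, by one backward induction (Theorem \ref{thm:main}).
\end{enumerate}

Sections \ref{sec:policies} and \ref{sec:MB} define scheduling policies and MB policies. Section \ref{sec:BI} presents the exchange lemma, and Section \ref{sec:opt} proves the theorem. Section \ref{sec:final} compares the argument with the original coupling. The lemmas are proved in the Appendix.

\section{Scheduling Policies}\label{sec:policies}

Vectors and matrices are set in bold face. We write $\vb e_i$ for the $i$th unit vector of $\Z^L$, and $\vb u^+$ for the componentwise positive part of $\vb u$. The symbols $\vb G$ and $\vb Z$ denote copies of $\vb G(n)$ and $\vb Z(n)$.

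\subsection{Feasible Withdrawals and Policies}

A withdrawal vector $\vb y\in\Z_+^L$ is \emph{feasible} in state $(\vb x,\vb g)$ if $\vb y\le\vb x$ and each queue $i$ can be given $y_i$ servers connected to it, with no server used twice. Let $\Y(\vb x,\vb g)$ be the set of these vectors. For $\vb y\in\Y(\vb x,\vb g)$, we call $\hat{\vb x}=\vb x-\vb y$ a \emph{feasible updated vector}.

A \emph{policy} chooses $\vb Y(n)\in\Y(\vb X(n),\vb G(n))$ as a function of the history
\[
\vb H(n)=\big(\vb X(1),\vb G(1),\vb Z(1),\ldots,\vb Z(n-1),\vb G(n)\big).
\]
The queue lengths then satisfy $\vb X(n+1)=\vb X(n)-\vb Y(n)+\vb Z(n)$.

\subsection{Assignments}

It helps to have a set of controls that does not depend on the queue lengths. Given $\vb g$, an \emph{assignment} $\vb q$ sends every server $k$ that has a connected queue to one such queue $q_k$, whether or not a packet is available there. Let $y_i(\vb q)$ be the number of servers sent to queue $i$. For $\vb x\in\Z^L$, the \emph{residual} of $\vb q$ is
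\[
\vb u=\vb x-\vb y(\vb q).
\]
It may have negative components. When $\vb x\in\Z_+^L$, we have:
\begin{enumerate}
\item[(A1)] If $\vb u$ is a residual, then $\vb u^+$ is a feasible updated vector. To see this, idle the surplus servers.
\item[(A2)] If $\hat{\vb x}$ is a feasible updated vector, then $\vb u^+\le\hat{\vb x}$ for some residual $\vb u$. To see this, send each idle server to a connected queue, if it has one.
\end{enumerate}

\section{The Class of MB Policies}\label{sec:MB}

In \cite{ALV}, the $y_0=K-\sum_{i=1}^Ly_i$ idle servers are charged to a dummy queue, whose updated length is $-y_0$. The \emph{imbalance index} is the sum of the absolute differences among all $L+1$ updated lengths:
\[
\kappa=\sum_{1\le i<j\le L}|\hat x_i-\hat x_j|+\sum_{i=1}^L(\hat x_i+y_0).
\]

\noindent\textbf{Definition:} A policy is \emph{Most Balancing} (MB) if, in every slot, its withdrawal vector minimizes $\kappa$ over $\Y(\vb x,\vb g)$. Ties may be broken in any way.

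\medskip
Since $y_0=K-\sum_i x_i+\sum_i\hat x_i$, we have $\kappa=\phi(\hat{\vb x})+L(K-\sum_ix_i)$, where
\begin{equation}\label{eq:phi}
\phi(\vb w)=\sum_{1\le i<j\le L}|w_i-w_j|+(L+1)\sum_{i=1}^Lw_i .
\end{equation}
Thus an MB policy is one that minimizes $\phi$ over the feasible updated vectors. We will not need the dummy queue again.

\section{Balancing Interchanges}\label{sec:BI}

\noindent\textbf{Definition:} A \emph{balancing interchange} replaces a vector $\vb u\in\Z^L$ by $\vb u-\vb e_i+\vb e_j$, where $u_i>u_j$.

\medskip
If $u_i=u_j+1$, the interchange only swaps two components. The following lemma says that all assignments can be improved, in small steps, to one and the same assignment. It is proved in Appendix \ref{app:descent}.

\begin{lem}\label{lem:descent}
Fix $\vb x\in\Z^L$ and a connectivity matrix with any number of servers. Let $\vb q^*$ be an assignment whose residual has the least sum of squares. Then every assignment can be changed into $\vb q^*$ through a finite sequence of assignments such that, at each step,
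\begin{enumerate}
\item[(a)] at most one server leaves each queue, and
\item[(b)] the residual is unchanged or undergoes a balancing interchange.
\end{enumerate}
\end{lem}

\section{Optimality of MB Policies}\label{sec:opt}

\subsection{The preferred order and the class $\F$}

Following \cite{GMT,ALV}, for $\tilde{\vb x},\vb x\in\Z_+^L$ we write $\tilde{\vb x}\prec_p\vb x$ if $\tilde{\vb x}$ can be reached from $\vb x$ by finitely many operations of these kinds:
\begin{enumerate}
\item[(R1)] decreasing some components;
\item[(R2)] swapping two components;
\item[(R3)] a balancing interchange.
\end{enumerate}
The class $\F$ consists of the functions $f:\Z_+^L\to\mathbb R$ such that $\tilde{\vb x}\prec_p\vb x$ implies $f(\tilde{\vb x})\le f(\vb x)$.\footnote{The cost functions of \cite{ALV} have an extra argument for the dummy queue, which is zero at the start of every slot. Setting it to zero turns each of them into a member of $\F$.} Examples are $\sum_ix_i$ and $\max_ix_i$. To verify that $f\in\F$, it suffices to check (R1), (R2), and (R3) with $x_i\ge x_j+2$.

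If $\vb u'=\vb u-\vb e_i+\vb e_j$ is obtained from $\vb u\in\Z^L$ by a balancing interchange, then
\begin{equation}\label{eq:plus}
(\vb u')^+\prec_p\vb u^+ .
\end{equation}
Indeed, this is (R3) when $u_j\ge0$, and $(\vb u')^+\le\vb u^+$ when $u_j<0$.

\subsection{A single time slot}

We need two facts about one slot. The first is that an MB decision is best for all $f\in\F$ at once. The second is that the expected cost of the best decision is again in $\F$. The proofs are in Appendices \ref{app:oneslot} and \ref{app:service}.

\begin{lem}\label{lem:oneslot}
In any state $(\vb x,\vb g)$, the updated vector $\hat{\vb x}^{MB}$ chosen by an MB policy satisfies $\hat{\vb x}^{MB}\prec_p\hat{\vb x}$ for every feasible updated vector $\hat{\vb x}$.
\end{lem}

\begin{lem}\label{lem:service}
Let $\vb G$ have i.i.d.\ Bernoulli entries. If $f\in\F$, then $Sf\in\F$, where
\[
Sf(\vb x)=\E\Big[\min_{\vb y\in\Y(\vb x,\vb G)}f(\vb x-\vb y)\Big].
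\]
\end{lem}

\subsection{The main result}

\begin{thm}[{\cite[Theorem 1]{ALV}}]\label{thm:main}
In the model of Section \ref{sec:model}, let $\vb X^{MB}$ and $\vb X^\pi$ be the queue lengths under any MB policy and any policy $\pi$, started from the same $\vb X(1)$. Then
\[
f(\vb X^{MB}(t))\le_{st}f(\vb X^\pi(t))\qquad\text{for all $f\in\F$ and $t\ge1$}.
\]
That is, $\Prob(f(\vb X^{MB}(t))>c)\le\Prob(f(\vb X^\pi(t))>c)$ for every real $c$.
\end{thm}

\begin{proof}
For $f\in\F$, put $Af(\vb x)=\E f(\vb x+\vb Z)$. Then $Af\in\F$. Monotonicity under (R1) is immediate, and invariance under (R2) holds because the $Z_i$ are exchangeable. For (R3), $x_i\ge x_j+2$ implies $x_i+Z_i>x_j+Z_j$, so the interchange is still balancing after the arrivals. By Lemma \ref{lem:service}, the operator $Tf=S(Af)$ therefore maps $\F$ into $\F$. It also preserves boundedness.

Let $f\in\F$ be bounded. Under any policy,
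\[
\E\big[f(\vb X(n+1))\mid\vb H(n)\big]=Af(\vb X(n)-\vb Y(n))\ge\min_{\vb y\in\Y(\vb X(n),\vb G(n))}Af(\vb X(n)-\vb y).
\]
Under an MB policy equality holds, by Lemma \ref{lem:oneslot} and because $Af\in\F$. Since $\vb G(n)$ is independent of $\vb X(n)$, taking expectations gives
\begin{equation}\label{eq:step}
\E f(\vb X(n+1))\ge\E\,Tf(\vb X(n)),
\end{equation}
again with equality under an MB policy. Applying (\ref{eq:step}) to $f,Tf,T^2f,\ldots$ in turn, we get
\[
\E f(\vb X^\pi(t))\ge\E\,T^{t-1}f(\vb X(1))=\E f(\vb X^{MB}(t)).
\]
For arbitrary $f\in\F$ and real $c$, apply this inequality to the indicator of $\{f>c\}$, which is a bounded member of $\F$.
\end{proof}

\begin{rem}
The same induction compares trajectories. Let $F(\vb x^1,\ldots,\vb x^t)$ be bounded and belong to $\F$ in each argument separately. Define
\[
F'(\vb x^1,\ldots,\vb x^{t-1})=T\big[F(\vb x^1,\ldots,\vb x^{t-1},\cdot)\big](\vb x^{t-1}).
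\]
Since $T$ preserves both $\F$ and pointwise inequalities between functions, $F'$ has the same properties as $F$. Conditioning on the past as above shows that $\E F(\vb X(1),\ldots,\vb X(t))\ge\E F'(\vb X(1),\ldots,\vb X(t-1))$, with equality under an MB policy. By induction on $t$, every MB policy minimizes the left-hand side.
\end{rem}

\section{Final Remarks}\label{sec:final}

Lemma \ref{lem:service} takes the place of the coupling in the proof of Lemma 5 of \cite{ALV}. In Case (3.c) of that proof, two connectivity variables of one server are exchanged. Whether an exchange is made, and for which server, depends on the action of the policy, and hence on the connectivities themselves. Such an exchange need not preserve their distribution.

For example, let $L=2$, $K=1$ and $0<p<1$. Compare $\vb x=(4,2)$ with $\tilde{\vb x}=(3,3)$, and let $\pi$ serve the longest connected queue. Case (3.c) turns the connectivity vector $(1,0)$ into $(0,1)$, while Case (3.b) leaves $(0,1)$ as it is. The vectors $(0,0)$ and $(1,1)$ are unchanged. The second system therefore sees $(1,0)$ with probability $0$ instead of $p(1-p)$. This affects the original argument but not the truth of the theorem. In Appendix \ref{app:service}, the dependence of the chosen servers on the connectivities is accounted for by the maximum in Lemma \ref{lem:signs}.

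\section{Conclusion}

We proved that MB policies are stochastically optimal for symmetric parallel queues with independent Bernoulli arrivals and connectivities. One exchange lemma shows both that an MB decision is best within a slot, and that the splits of a backlog between two queues that meet a given cost bound form an interval. An inequality for random signs compares the two ends of this interval, and backward induction completes the proof.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:descent}}\label{app:descent}

\begin{proof}
Let $\vb q\ne\vb q^*$ be an assignment, and let $\vb u,\vb u^*$ be the two residuals. Form a directed multigraph on the queues, with an arc from $q_k$ to $q_k^*$ for each server $k$ on which the assignments differ. Then $u_i^*-u_i$ is the out-degree of $i$ minus its in-degree. It suffices to find a step that satisfies (a) and (b) and reduces the number of arcs.

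If there is a directed cycle, take a simple one and move its servers along their arcs. This satisfies (a) and leaves the residual unchanged.

Otherwise take a longest directed path, say from $j$ to $i$. No arc enters $j$ and no arc leaves $i$, so $u_j\le u_j^*-1$ and $u_i^*<u_i$. Starting from $\vb q^*$ and moving the servers of the path backward gives an assignment with residual $\vb u^*-\vb e_j+\vb e_i$. This changes the sum of squares by $2(u_i^*-u_j^*+1)$, which is nonnegative by the choice of $\vb q^*$. Hence
\[
u_j\le u_j^*-1\le u_i^*<u_i .
\]
Now start from $\vb q$ and move the servers of the path forward. This satisfies (a), and the new residual $\vb u-\vb e_i+\vb e_j$ comes from $\vb u$ by a balancing interchange.
\end{proof}

\subsection{Proof of Lemma \ref{lem:oneslot}}\label{app:oneslot}

\begin{proof}
Let $\vb u^*$ be the residual of the assignment $\vb q^*$ of Lemma \ref{lem:descent}, and put $\vb w^*=(\vb u^*)^+$. By (A1), $\vb w^*$ is a feasible updated vector. By (A2), Lemma \ref{lem:descent} and (\ref{eq:plus}), we have $\vb w^*\prec_p\hat{\vb x}$ for every feasible updated vector $\hat{\vb x}$.

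Each operation (R1)--(R3) either permutes a vector $\vb w$ or strictly lowers $\phi(\vb w)$. Indeed, removing one packet lowers the second term of (\ref{eq:phi}) by $L+1$ and raises the first by at most $L-1$. An interchange with $w_i\ge w_j+2$ keeps the second term and lowers $|w_i-w_j|$ by $2$. By convexity, it does not raise $|w_i-w_l|+|w_j-w_l|$ for any other queue $l$.

We have $\vb w^*\prec_p\hat{\vb x}^{MB}$, while $\phi(\vb w^*)\ge\phi(\hat{\vb x}^{MB})$ by the MB property. So $\hat{\vb x}^{MB}$ is a permutation of $\vb w^*$, and $\hat{\vb x}^{MB}\prec_p\vb w^*\prec_p\hat{\vb x}$.
\end{proof}

\subsection{Random Signs and the Proof of Lemma \ref{lem:service}}\label{app:service}

Let $\eps=(\eps_k)$ be a finite family of independent signs, each uniform on $\{-1,+1\}$. For a set $U$ of indices, write $\eps(U)=\sum_{k\in U}\eps_k$. The next proof uses the familiar fact that an increasing event becomes more likely as the sum on which one conditions grows (see Efron \cite{Efron} for a general form). We include its justification.

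\begin{lem}\label{lem:signs}
Let $U_1,\ldots,U_N$ be sets of indices, where $N\ge1$, and let $h_1,\ldots,h_N$ be nonnegative integers. Put $M(\eps)=\max_r\,(h_r+\eps(U_r))$. Then, for every integer $d\ge0$,
\[
\Prob\big(M(\eps)=-d-2\big)\le\Prob\big(M(\eps)=d\big).
\]
\end{lem}

\begin{proof}
Let $E_r$ be the event that $r$ is the first index attaining the maximum. Fix $r$, and put $a=-d-2-h_r$ and $b=d-h_r$. It suffices to prove
\begin{equation}\label{eq:ab}
\Prob\big(E_r,\ \eps(U_r)=a\big)\le\Prob\big(E_r,\ \eps(U_r)=b\big),
\end{equation}
since the lemma is the sum of these inequalities over $r$. We may assume that $a$ is a possible value of $\eps(U_r)$. As $b-a$ is even and $|b|\le|a|$, the symmetry and unimodality of the binomial coefficients give
\[
\Prob\big(\eps(U_r)=a\big)\le\Prob\big(\eps(U_r)=b\big).
\]

Now draw $\eps$ conditionally on $\eps(U_r)=a$. Choose $d+1=(b-a)/2$ of the minus signs in $U_r$ uniformly at random, and change them to plus. By symmetry, the result has the law of $\eps$ conditioned on $\eps(U_r)=b$. The change raises the $r$th term of the maximum by $b-a$ and every other term by at most $b-a$. So if $E_r$ held before the change, it holds afterward, and
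\[
\Prob\big(E_r\mid\eps(U_r)=a\big)\le\Prob\big(E_r\mid\eps(U_r)=b\big).
\]
The product of the last two inequalities is (\ref{eq:ab}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:service}]
Call $f(\vb u^+)$ the \emph{cost} of an assignment with residual $\vb u$. For $\vb x\in\Z^L$, let $v(\vb x,\vb g)$ be the least cost of an assignment. By (A1) and (A2),
\[
Sf(\vb x)=\E\,v(\vb x,\vb G),\qquad\vb x\in\Z_+^L .
\]
The set of assignments does not depend on $\vb x$, so $Sf$ is monotone under (R1). It is invariant under (R2) because $f$ is symmetric and the rows of $\vb G$ are exchangeable.

It remains to check (R3), and by symmetry we may use queues $1$ and $2$. Fix $s=x_1+x_2$ and $x_3,\ldots,x_L$. For $d\in s+2\Z$, put
\[
\vb x^{(d)}=\Big(\frac{s+d}2,\frac{s-d}2,x_3,\ldots,x_L\Big).
\]
We must show that $\E\,v(\vb x^{(d)},\vb G)\le\E\,v(\vb x^{(d+2)},\vb G)$ when $d\ge0$. We prove the stronger statement that these two random variables are stochastically ordered. Fix a real $c$ and define the random set
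\[
R=\{d\in s+2\Z:\ v(\vb x^{(d)},\vb G)\le c\}.
\]
Our goal is
\begin{equation}\label{eq:goal}
\Prob(d+2\in R)\le\Prob(d\in R)\qquad\text{for }d\in s+2\Z,\ d\ge0.
\end{equation}

\medskip\noindent\textbf{Part 1: $R$ is an interval of $s+2\Z$.}
Fix the connectivities, and suppose that $a$ and $a+2m$ belong to $R$, where $m\ge1$. Add $m$ new servers, each connected to queues $1$ and $2$ only, and start from the vector $\vb x^{(a)}+m\vb e_1$. If $r$ of the new servers go to queue $2$ and the rest go to queue $1$, they leave the vector $\vb x^{(a+2r)}$ to the original servers. So, for $0\le r\le m$, we have $a+2r\in R$ exactly when the enlarged system has an assignment of cost at most $c$ with $r$ new servers at queue $2$.

Such assignments exist for $r=0$ and for $r=m$. Lemma \ref{lem:descent} joins both to the same assignment $\vb q^*$, and hence to each other. By (b) and (\ref{eq:plus}), every assignment along the way costs at most $c$. By (a), $r$ changes by at most one at each step. Thus $r$ takes all the values $0,\ldots,m$, as required.

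\medskip\noindent\textbf{Part 2: The endpoints of $R$.}
From now on, condition on rows $3,\ldots,L$ of $\vb G$ and on all the sums $G_{1,k}+G_{2,k}$. It suffices to prove (\ref{eq:goal}) under this conditioning. Call server $k$ \emph{single} if its sum is $1$, and \emph{double} if its sum is $2$. The only remaining randomness is in the signs $\eps_k=G_{1,k}-G_{2,k}$ of the single servers. These signs are independent and uniform.

A \emph{plan} is an assignment for the system in which queues $1$ and $2$ are merged into one queue, connected to all single and double servers. The set of plans is finite and does not depend on $\eps$. Suppose that a plan $\sigma$ sends a set $U_\sigma$ of single servers and $b_\sigma$ double servers to the merged queue. We complete $\sigma$ to an assignment by dividing those double servers between queues $1$ and $2$; the single servers have no choice. Every assignment completes some plan.

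Start from $\vb x^{(d)}$, and let $\vb u$ be the residual of a completion of $\sigma$. The components $u_3,\ldots,u_L$ and the sum $u_1+u_2=s-|U_\sigma|-b_\sigma$ depend only on $\sigma$, while
\[
u_1-u_2=\tau-\beta,\qquad\tau=d-\eps(U_\sigma),
\]
where $\beta\in\{-b_\sigma,-b_\sigma+2,\ldots,b_\sigma\}$ is ours to choose. Note that $\tau$ always has the parity of $s-|U_\sigma|$. By (R2) and (\ref{eq:plus}), the cost is a nondecreasing function of $|u_1-u_2|$. The least available value of $|u_1-u_2|$ is $\max(|\tau|-b_\sigma,\delta)$, where $\delta\in\{0,1\}$ is the parity of $u_1+u_2$. Therefore the least cost of a completion of $\sigma$ is a nondecreasing function of $|\tau|$, and this function depends only on $\sigma$.

Discard the plans for which this function always exceeds $c$. If no plan is left, then $R=\emptyset$ for every $\eps$. If for some plan the function never exceeds $c$, then $R=s+2\Z$ for every $\eps$. In both cases (\ref{eq:goal}) is trivial. Otherwise, each remaining plan has a largest value $h_\sigma\ge0$ of $|\tau|$, with the parity of $s-|U_\sigma|$, at which the function is at most $c$. Then
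\[
R=\bigcup_\sigma\big\{\eps(U_\sigma)-h_\sigma,\ \eps(U_\sigma)-h_\sigma+2,\ \ldots,\ \eps(U_\sigma)+h_\sigma\big\}.
\]
With $M(\eps)=\max_\sigma\,(h_\sigma+\eps(U_\sigma))$, this gives
\[
\max R=M(\eps),\qquad\min R=-M(-\eps).
\]

\medskip\noindent\textbf{Part 3: Comparing the endpoints.}
Since $R$ is an interval and $-\eps$ has the same law as $\eps$, Lemma \ref{lem:signs} yields
\begin{align*}
\Prob(d+2\in R,\ d\notin R)&=\Prob(\min R=d+2)=\Prob\big(M(\eps)=-d-2\big)\\
&\le\Prob\big(M(\eps)=d\big)=\Prob(d\in R,\ d+2\notin R).
\end{align*}
Adding $\Prob(d\in R,\ d+2\in R)$ to both sides proves (\ref{eq:goal}).
\end{proof}

\end{document}
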